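# Undecidable Feasibility of Short Full-Newton Steps from the Central Path of the $P_*(\kappa)$-Matrix Horizontal Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansouri and Asadi proved that full-Newton steps solve every $P_*(\kappa)$ horizontal linear complementarity problem from a well-centered start if the barrier update is $\theta=1/((1+2\sqrt2\kappa)\sqrt{8n})$. We show that their guarantee cannot be extended to an exact instance-by-instance criterion for larger updates. There are absolute constants $c_0,\theta_0,n_0$ with the following property. Fix $n\ge n_0$ and algebraic numbers $\kappa\ge0$ and $\theta$ with $c_0/\sqrt{(1+4\kappa)n}\le\theta\le\theta_0$. Then it is undecidable, for problems with real algebraic data, whether the exact iterates started on the central path remain strictly feasible forever. For monotone problems, a constant factor in $\theta$ therefore separates guaranteed feasibility from undecidability. The proof makes the short-step iterates reproduce any bounded orbit of any polynomial map.

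**Keywords:** Horizontal linear complementarity problem (HLCP); Interior-point method (IPM); Full-Newton step; Undecidability

## Introduction

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,s\in\mathbb R^n$ with

$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0.$$

It is called a $P_*(\kappa)$-HLCP, where $\kappa\ge0$, if

$$Qu+Rv=0\ \Longrightarrow\ (1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0. \tag{1}$$

The problems with $\kappa=0$ are called monotone.

Interior-point methods (IPMs) for this class go back to Kojima et al. [1]; see also Miao [2]. Full-Newton step methods, treated for linear optimization by Roos et al. [3], use no line search, so positivity of the iterates has to be proved in advance. Mansouri and Asadi [4] proved it for $n\ge2$ and

$$\theta=\frac1{(1+2\sqrt2\kappa)\sqrt{8n}}. \tag{2}$$

Recently, Ma et al. [5] showed that a related Newton method reduces the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations. On the negative side, Deza et al. [6], Allamigeon et al. [7] and Zong et al. [8] constructed central paths that take many steps to follow. Mascarenhas [9], Castillo and Barnes [10] and Bruin et al. [11] found failure or chaos in affine scaling methods with long steps. The simplex method [12] and online gradient descent [13] are known to simulate hard computations. These works do not determine how complicated a short-step method can be when it starts on the central path.

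In this paper we show that it can carry out any computation. For large $n$ and

$$\frac{c_0}{\sqrt{(1+4\kappa)n}}\le\theta\le\theta_0, \tag{3}$$

the algorithm of [4], started at an exact $\mu$-center, can reproduce any bounded orbit of a polynomial map (Theorem 4.1). The constant $c_0$ is absolute, while $\theta_0$ and the least admissible $n$ depend on the map and on the bound for the orbit. It follows that, for algebraic data and exact arithmetic, it is undecidable whether all iterates are strictly feasible (Theorem 4.3). By (2), the order $n^{-1/2}$ in (3) is best possible for every fixed $\kappa$. The undecidable question is whether the algorithm works for every accuracy. For one given accuracy it can simply be run.

We first design the iterates and then fit a problem to them by a linear form of Minty's extension theorem [14]. Goujaud et al. [15] obtain cycles of first-order methods by such an interpolation, and Tao [16] embeds general dynamics in potential wells in a similar spirit. Undecidability for polynomial dynamics is known [17, 18]. The version needed here, Lemma 4.2, adapts the two-phase simulation of Branicky [19] and Graça et al. [17]. The main difficulty specific to (3) is to reach the simulation exactly, from a central point, at a cost in $\theta\sqrt n$ that does not depend on what is simulated.

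We write $e$ for the all-one vector and $xs$ for the componentwise product of vectors. Also, $t_+=\max(t,0)$ and $t_-=(-t)_+$. Boldface letters denote sequences indexed by the time $k\ge0$. In particular, $\mathbf 1$ is the constant sequence and $\mathbf e_k$ is the indicator of time $k$. The letter $C$ denotes a positive constant that may change from line to line.

## Materials and Methods

### 1. The Full-Newton Step Algorithm

The $\mu$-center is the positive solution of $Qx+Rs=b$, $xs=\mu e$. One iteration of the algorithm in [4] sets $\mu^{k+1}=(1-\theta)\mu^k$ and takes a full Newton step toward the $\mu^{k+1}$-center. Equivalently, it solves

$$Qx^{k+1}+Rs^{k+1}=b,\qquad s^kx^{k+1}+x^ks^{k+1}=x^ks^k+\mu^{k+1}e. \tag{4}$$

Under (1), this system has exactly one solution whenever $x^k,s^k>0$ [4, Lemma 1.3]. We always start at the $\mu^0$-center, so the input conditions of [4] hold for every proximity threshold.

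### 2. Tracks and Their Quadratic Forms

Put
$$\beta=(1-\theta)^{-1/2},\qquad\gamma=2-\beta,\qquad\mu^0=\beta\gamma.$$
After the $k$th iterate is multiplied by $\beta^k$, each coordinate of the second equation in (4) becomes

$$x_{k+1}s_k+x_ks_{k+1}=\beta x_ks_k+\gamma. \tag{5}$$

A *state* is a pair $z_k=(x_k,s_k)\in\mathbb R^2$. A finite sequence of states satisfying (5) is a *path*, and an infinite one $(\mathbf x,\mathbf s)$ is a *track*. The state $(1,1)$ may follow itself, and we call it *rest*. A track is *centered* if $z_0>0$ and $x_0s_0=\beta\gamma$.

Let $\mathcal H$ be the space of finitely supported sequences $\phi$ with $\sum_k\phi_k\beta^k=0$. We regard each sequence $\mathbf f$ as the linear functional $\phi\mapsto\sum_k\phi_kf_k$ on $\mathcal H$. **Products of sequences indexed by $k$ are products of these functionals.** They are thus quadratic forms on $\mathcal H$, and $\succeq$ compares such forms pointwise. We often use Young's inequality $\pm2\mathbf f\mathbf g\succeq-\epsilon\mathbf f^2-\epsilon^{-1}\mathbf g^2$.

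### 3. Systems and Domination

All constructions are made for $1<\beta\le\beta_0$, where $\beta_0$ is decreased finitely many times. A *system* is a finite list of tracks that are at rest at times $0,1,2$ and whose states lie in a compact subset of the open positive quadrant. The length of the list and the compact set must be independent of $\beta$. For a list of tracks, put

$$K=\sum_i\mathbf x_i\mathbf s_i,\qquad \Sigma_x=\sum_i\mathbf x_i,\qquad\Sigma_s=\sum_i\mathbf s_i.$$

The list *dominates* a form $\Phi$ if

$$K\succeq\Phi+\eta(\Sigma_x^2+\Sigma_s^2)$$

for some $\eta>0$ independent of $\beta$. A form is *dominated* if some system dominates it. Sums of dominated forms are dominated. Tracks that always rest show that every constant multiple of $\mathbf 1^2$ is dominated.

## Results

### 1. Interpolation and Return to Rest

In this section we reduce the construction of an HLCP to one quadratic inequality.

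**Lemma 1.1** Suppose that $n$ centered tracks and weights $w_i\in[1,1+4\kappa]$ satisfy $\sum_iw_i\mathbf x_i\mathbf s_i\succeq0$. Then there is a $P_*(\kappa)$-HLCP whose $k$th iterate from the $\mu^0$-center is $\beta^{-k}$ times the vector of states at time $k$. This holds up to and including the first iterate that is not positive.

**Proof:** Let $W=\operatorname{diag}(w)$, and let $\mathcal L\subseteq\mathbb R^{2n}$ be the image of $\mathcal H$ under the functionals $\mathbf x_i,\mathbf s_i$. For $(u,v)\in\mathcal L$ we have $u^TWv\ge0$, that is, $\|Wu-v\|\le\|Wu+v\|$. Hence $Wu+v\mapsto Wu-v$ is a well-defined linear map of norm at most one on a subspace of $\mathbb R^n$. Extend it by zero on the orthogonal complement to a matrix $A$, and put

$$Q=(I-A)W,\qquad R=-(I+A).$$

If $Qu+Rv=0$, then $Wu-v=A(Wu+v)$. So $u^TWv\ge0$, which implies (1).

Let $(x^k,s^k)$ be the proposed iterates. Taking $\phi=\beta^{-k}\mathbf e_k-\mathbf e_0$ shows that $(x^k-x^0,s^k-s^0)\in\mathcal L$. Thus (4) holds with $b=Qx^0+Rs^0$, and uniqueness of the Newton step gives the result. □

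**Lemma 1.2** For $\beta=1$, every positive state can be joined to rest by a positive path that contains a non-rest state after its first state. Any such path deforms continuously into a path of the same length ending at rest when $\beta$ and the first state are perturbed slightly.

**Proof:** For $\beta=1$, the state $(x,s)$ may be followed by $(x,1/x)$. From $(a,1/a)$ we can reach $(a',1/a')$ in two positive steps whenever $0<a'<2a$. So we can reach $(2,\frac12)$ and finish with $(1,\frac34),(1,1)$.

For the second claim, let $(x',s')$ be the last non-rest state and $(x,s)$ its predecessor. Keep the $x$-coordinates of the earlier intermediate states, and obtain their $s$-coordinates from (5). It remains to solve

$$sx'+xs'=\beta xs+\gamma,\qquad x'+s'=\beta x's'+\gamma.$$

At $\beta=1$ the second equation reads $(1-x')(1-s')=0$, and exactly one factor vanishes. The Jacobian, with rows $(s,x)$ and $(1-s',1-x')$, is therefore nonsingular. The implicit function theorem applies. □

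### 2. Evaluating Polynomials with Newton Steps

In this section we build the tracks that carry the computation. Fix a starting time $T\ge3$ and a period $N\ge7$ longer than the finitely many excursions defined below. For bounded data $f=(f(j))_{j\ge0}$, put

$$[f]_p=\sum_{j\ge0}f(j)\,\mathbf e_{p+jN},\qquad E_p(f)=[f]_p\big([f]_p+\beta[f]_{p+1}\big).$$

The phase $p$ will always be $T$ plus a nonnegative constant. Constants in this section may depend on a bound for the data, but not on the data themselves, on $\beta$ or on $T$.

A sequence is *neutral* if it is a linear combination, with bounded coefficients, of $\mathbf 1$ and a fixed finite set of the $[1]_p$. In particular, $\mathbf e_p=[1]_p-[1]_{p+N}$ is neutral. A form is neutral if it is a sum of a fixed number of products of two neutral sequences. A system *realizes* $\Phi$ if $K-\Phi$, $\Sigma_x$ and $\Sigma_s$ are all neutral. Sums of realizable forms are realizable.

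An *excursion* is a path from rest to rest that depends on a parameter $y$. To *run it on $f$* is to perform it with $y=f(j)$ in round $j$, placing its state $z_1$ at time $p+jN$, and to rest at all other times. In the next two proofs we abbreviate the phases $p,p+1,\dots$ to $1,2,\dots$.

A state on a line $s=\iota+cx$ with $\iota>0$ admits the continuation

$$(x,s)\ \to\ \Big(\frac\gamma\iota,\ \beta s-\frac{c\gamma}\iota\Big)\ \to\ \Big(\frac{\beta\gamma}\iota,\ \iota\Big). \tag{6}$$

The last state does not depend on the position on the line. To *close* an excursion is to apply (6) and then return to rest by a path from Lemma 1.2 that depends only on $\iota$ and $\beta$.

**Lemma 2.1** For bounded $f$, the forms $-E_p(f)$ and $\frac43E_{p+1}(f)-E_p(f)$ are realizable.

**Proof:** Consider an excursion that is affine in $y$ and positive at $y=0$, $\beta=1$. Running it on $f$ gives a track $(\bar{\mathbf x}+\mathbf u,\bar{\mathbf s}+\mathbf v)$, where $\bar{\mathbf x},\bar{\mathbf s}$ are neutral and $\mathbf u,\mathbf v$ are linear in $f$. Run $M$ copies on each of $\pm f/\sqrt{2M}$. For large $M$ they form a system, and it realizes $\mathbf u\mathbf v$.

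*Excursion A* has $z_1=(1+y,1-y)$ and is closed with $\iota=2$, $c=-1$. It gives $-E_1(f)$. Note that it is positive exactly when $|y|<1$.

*Excursion B* has the same $z_1$ and $z_2=(\frac\gamma2,\beta(1-y)+\frac\gamma2)$ as A. It continues with

$$z_3=\big(\tfrac12(\beta+1)\gamma,\ 2-s_2\big),\qquad z_4=(\beta x_3,\gamma/x_3),$$

and returns to rest by Lemma 1.2. At $y=0$, $\beta=1$ we have $z_3=(1,\frac12)$. It gives
$$-E_1(f)+\beta[f]_1[f]_3.$$

*Excursion C* uses $a_\pm=(5\pm\beta)/2$ and

$$z_1=\big(\tfrac18+y,\ \tfrac{15}8-y\big),\qquad z_2=\big(-\tfrac32+a_-(\tfrac78-y),\ \ \tfrac72+a_+(\tfrac78-y)\big). \tag{7}$$

It is closed along the line traced by $z_2$, which has slope $a_+/a_-$. At $y=0$, $\beta=1$ we have $z_2=(\frac14,\frac{49}8)$ and $\iota=\frac{23}4$, and all states are positive. Since $a_+-a_-=\beta$, it gives

$$([f]_1-a_-[f]_2)(-[f]_1-a_+[f]_2-\beta a_+[f]_3)=-E_1(f)+a_-a_+E_2(f)-\beta a_+[f]_1[f]_3.$$

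Adding B for $\sqrt{a_+}f$ realizes $a_-a_+E_2(f)-(1+a_+)E_1(f)$. The ratio of the two coefficients tends to $\frac32$ as $\beta\to1$. Rescale $f$ and remove the excess with A. □

**Lemma 2.2** For bounded $f$ there is a constant $C$, independent of $N$, such that $E_{p+2}(f^2)-CE_p(f)$ is realizable. Here $f^2(j)=f(j)^2$.

**Proof:** If $s\ne cx$, substitution in (5) shows that $z_2=(x+v,s+cv)$ may be followed by

$$x_3=\frac{\gamma-\beta c(x^2-v^2)}{s-cx},\qquad s_3=\iota-cx_3,\qquad\text{where }\iota=\beta(s+cx).$$

We use this step in two excursions and then close them.

- Excursion I has $z_1=(1,1)$ and $z_2=(\frac12+y,\frac32-y)$. At $y=0$, $\beta=1$ it has $x_3=\frac58$ and $\iota=1$.
- Excursion II begins with (7). At $y=0$, $\beta=1$ it has $x_3=\frac{29}{184}$ and $\iota=\frac{13}2$.

Both are positive at $y=0$, $\beta=1$. Let bars denote values at $y=0$. In both excursions $z_3=\bar z_3+y^2(d_x,d_s)$, and in I we have $d_x=d_s=-\beta/2$. The *defect* $\Delta=d_x\bar s_2+d_s\bar x_2$ equals $-\beta$ in I and $\beta a_-a_+$ in II.

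When such an excursion is run on $f$, the part of $\mathbf x\mathbf s$ that couples $f^2$ with neutral sequences is

$$d_x\bar{\mathbf s}\,[f^2]_3+d_s\bar{\mathbf x}\,\big([f^2]_3+\beta[f^2]_4\big). \tag{8}$$

It is linear in $V=(d_s\bar{\mathbf x},d_x\bar{\mathbf s})$, and we must cancel it exactly.

Consider all excursions closed from $z_3$ with a given $\iota$, along a line of direction $(d_x,d_s)$. We have $d_x\bar s_3=\iota d_x+d_s\bar x_3$. Together with (6), this shows that $V$ equals $\Delta\,(0,[1]_2)$ plus a fixed linear function of

$$(d_x,\ d_s,\ d_s\bar x_1,\ d_x\bar s_1,\ d_s\bar x_2,\ d_s\bar x_3). \tag{9}$$

Define *auxiliary* excursions as follows. Take a positive path $(1,1)\to(t,2-t)\to(x,s)$ with $\beta xs+\gamma=\iota x$, and any positive successor $\bar z_3$. Put $z_3=\bar z_3+y(x,-s)$ and close. The line has intercept $\iota$, and with $(d_x,d_s)=(x,-s)$ the defect is zero.

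We claim that their vectors (9) span $\mathbb R^6$ when $\beta=1$ and $\iota\in\{1,\frac{13}2\}$. The conditions on the path are

$$s=\iota-1/x,\qquad t^2-(2+x-s)t+2x-1=0.$$

The quadratic takes the values $2x-1$ and $2s-1$ at $t=0$ and $t=2$. So it has a simple root in $(0,2)$ for $1<x<2$ when $\iota=1$, and for $\frac16<x<\frac12$ when $\iota=\frac{13}2$.

Since $\bar x_3$ varies freely, a nontrivial linear relation in (9) would give one among $x,s,xs,tx,ts$. The first three are linearly independent functions of $x$, so $t$ would be a rational function of $x$. Then $x^2$ times the discriminant, namely

$$(x^2+(2-\iota)x+1)^2-8x^3+4x^2,$$

would be the square of a polynomial. Its cubic and constant coefficients force it to equal $(x^2-(2+\iota)x\pm1)^2$. Its linear coefficient then gives $|2+\iota|=|2-\iota|$, which is false. This proves the claim.

Choose six spanning auxiliary excursions for each of the two intercepts. The roots $t$ are simple, so these excursions persist and still span for $\beta$ near $1$. Since the defects of I and II have opposite signs, there are bounded coefficients $\nu_i$ with

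$$V_{\rm I}+\frac{V_{\rm II}}{a_-a_+}+\sum_{i=1}^{12}\nu_iV_i=0. \tag{10}$$

Fix a small $\epsilon>0$ and a large $M$. Run

- one copy of I on each of $\pm\epsilon f$;
- $M$ copies of II on each of $\pm\epsilon f/\sqrt{a_-a_+M}$;
- $M$ copies of the $i$th auxiliary excursion on $2\nu_i\epsilon^2f^2/M$, for each $i$.

Terms odd in $f$ cancel in pairs, and the terms (8) cancel by (10). At time $0$, (10) says that the weighted directions $(d_x,d_s)$ sum to zero, so $\Sigma_x$ and $\Sigma_s$ are neutral. Apart from a neutral form, $K$ equals

$$-2\epsilon^2[f]_2^2+\frac{2\epsilon^2}{a_-a_+}\big(-E_1(f)+a_-a_+[f]_2^2\big)+\epsilon^4\Big(\frac{\beta^2}2+O(M^{-1})\Big)E_3(f^2).$$

The terms $[f]_2^2$ cancel, and the last coefficient is positive for large $M$. Take enough copies and adjust the coefficients with excursion A. □

**Lemma 2.3** Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map and let $B>0$. There is a period $N$ such that $2E_T(\omega_1)$ is realizable for every orbit $\omega(j+1)=F(\omega(j))$ contained in $[-B,B]^d$.

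**Proof:** Put $\mathcal E_p=\sum_iE_p(\omega_i)$. Consider the polynomials $G$ for which $E_{p+r}(G(\omega))-C\mathcal E_p$ is realizable, with some delay $r$ and constant $C$ independent of $p$ and $N$. They include the constants and the coordinates, and Lemma 2.1 allows any delay to be increased. They are closed under linear combinations by Lemma 2.1 and the identity

$$E_p(f+g)=2E_p(f)+2E_p(g)-E_p(f-g). \tag{11}$$

They are closed under squaring by Lemma 2.2. Hence they include all polynomials.

Thus $\sum_iE_{p+r}(F_i(\omega))-C\mathcal E_p$ is realizable for some $r$ and $C$. By Lemma 2.1, so is $(\frac43)^{N-r}\mathcal E_{T+N-r}-\mathcal E_T$. If $(\frac43)^{N-r}\ge4C$, we can therefore realize

$$4\sum_iE_{T+N}(F_i(\omega))-\mathcal E_T.$$

Write $\omega=\omega'+\omega''$, where $\omega'$ agrees with $\omega$ at $j=0$ and vanishes afterwards. Then $E_T(\omega_i')$ is neutral and $E_T(\omega_i'')=E_{T+N}(F_i(\omega))$. Adding $-2\sum_iE_T(\omega_i'-\omega_i'')$ and using (11), we realize $\mathcal E_T$. Take two copies and remove the terms with $i>1$ by Lemma 2.1. □

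### 3. Leaving the Central Path

The neutral forms left by Section 2 may be very negative. In this section we compensate for them at a cost that does not depend on $F$. Put $\alpha=0.95$ and $\lambda=1.02$.

**Lemma 3.1** There is an absolute constant $C$ such that $\mathbf e_{k+1}^2-C(\mathbf e_{k-1}^2+\mathbf e_k^2)$ is dominated for every $k\ge4$.

**Proof:** On the diagonal $x=s=u$, equation (5) is the iteration of

$$H(u)=\frac{\beta u^2+\gamma}{2u}.$$

This function maps $[\frac12,2]$ into itself, and $H(u)=H(u')$ if $\beta uu'=\gamma$.

Let one track leave rest with $z_k=(1+c,1-c)$ and another with $z'_{k-1}=(\frac32,\frac12)$. Afterwards both stay on the diagonal. Write $\mathbf u=(\mathbf x+\mathbf s)/2$, and define $\mathbf u'$ likewise. Then $u_{k+1}=1-\beta c^2/2$, while $u'_{k+1}\to\frac{113}{112}$ as $\beta\to1$. Choose $c$ so that $\beta u_{k+1}u'_{k+1}=\gamma$; then $c^2\to\frac2{113}$.

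The tracks coincide from time $k+2$ on. So $\mathbf u-\mathbf u'$ is a combination of $\mathbf e_k$ and $\mathbf e_{k+1}$, and its second coefficient is bounded away from zero. Moreover,

$$K=\tfrac12(\mathbf u+\mathbf u')^2+\tfrac12(\mathbf u-\mathbf u')^2-c^2\mathbf e_k^2-\tfrac14\mathbf e_{k-1}^2.$$

The sums $\Sigma_x,\Sigma_s$ differ from $\mathbf u+\mathbf u'$ only at times $k-1$ and $k$. Apply Young's inequality and take enough copies. □

**Lemma 3.2** Let either $g=0.7$ and $0\le\alpha'\le0.99$, or $g=\alpha'=0$. Let $p\ge5$, and let $w$ exceed a suitable absolute constant. For $\beta$ close enough to $1$ there is a positive track, at rest outside the times $p-2,\dots,p+3$, with

$$(\mathbf x-\mathbf 1)(\mathbf s-\mathbf 1)=w\,\mathbf e_p\big(\alpha\mathbf e_{p-2}-\mathbf e_{p-1}+g\mathbf e_p+g\mathbf e_{p+1}-\alpha'\mathbf e_{p+2}\big)+\Psi. \tag{12}$$

Here $\Psi$ is a form in $\mathbf e_{p-2},\dots,\mathbf e_{p+3}$ whose coefficients are bounded by an absolute constant.

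**Proof:** By Lemma 1.2 it suffices to treat $\beta=1$. Prescribe the following entries and let (5) determine the starred ones.

| time | $p-2$ | $p-1$ | $p$ | $p+1$ | $p+2$ | $p+3$ |
|---|---|---|---|---|---|---|
| $x$ | $0.05$ | $*$ | $*$ | $0.1$ | $*$ | $*$ |
| $s$ | $1.95$ | $\epsilon$ | $1+g$ | $*$ | $1-\alpha'$ | $1$ |

The first state may follow rest, and rest may follow the last. We obtain

$$x_{p-1}=0.05+\frac{1-0.05\epsilon}{1.95}<0.563,\qquad x_p=x_{p-1}+\frac{1-(1+g)x_{p-1}}\epsilon.$$

The last numerator lies between $0.04$ and $1$. So $x_p=1+w$ for some positive $\epsilon\le1/w$. Next,

$$s_{p+1}=1+g+\frac{1-0.1(1+g)}{1+w},\qquad x_{p+2}=0.1+\frac{0.9+0.1\alpha'}{s_{p+1}},\qquad x_{p+3}=\frac{1-\alpha'x_{p+2}}{1-\alpha'}.$$

These are positive, since $x_{p+2}<0.7$ when $g=0.7$. All entries other than $x_p$ are bounded by an absolute constant, and (12) follows. □

We call this track a *spike* of height $w$ at $p$.

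**Lemma 3.3** There is an absolute constant $C_1$ such that, for every $m\ge7$, the following form is dominated:

$$\sum_{k=0}^m\lambda^k\mathbf e_k^2-C_1\sum_{k=0}^4\mathbf e_k^2.$$

**Proof:** Take one spike at each $p=5,\dots,m+1$. For $p\le m$ use $g=0.7$ and height $w_p=w\lambda^p$. For $p=m+1$ use $g=0$ and height $w_{m+1}=0.7w_m$. Put $w_p=0$ for larger $p$, and use

$$\alpha'=\alpha w_{p+2}/w_p\le\alpha\lambda^2<0.99.$$

In the sum of the main terms of (12), the products $\mathbf e_p\mathbf e_{p+2}$ with $p\ge5$ cancel, and so does $\mathbf e_m\mathbf e_{m+1}$. What remains is

$$0.7\sum_{p=5}^mw_p\mathbf e_p^2-0.32\sum_{p=5}^{m-1}w_p\mathbf e_p\mathbf e_{p+1}+w_5\mathbf e_5(\alpha\mathbf e_3-\mathbf e_4)+\alpha w_6\mathbf e_4\mathbf e_6.$$

By Young's inequality this is at least

$$0.3\sum_{p=5}^mw_p\mathbf e_p^2-Cw(\mathbf e_3^2+\mathbf e_4^2).$$

The forms $\Psi$ sum to at least $-C\sum_{k=3}^{m+3}\mathbf e_k^2$. Both constants are absolute.

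Passing from $(\mathbf x-\mathbf 1)(\mathbf s-\mathbf 1)$ to $\mathbf x\mathbf s$, and providing the term $\eta(\Sigma_x^2+\Sigma_s^2)$, costs an arbitrarily small multiple of these $\mathbf e_k^2$ and some multiple of $\mathbf 1^2$. Resting tracks supply the latter.

Now apply Lemma 3.1 with $k=m+2,m+1,m$ in turn. This moves the costs at times $m+1,m+2,m+3$ to times $m-1$ and $m$, with an absolute factor. A sufficiently large absolute $w$ completes the proof. □

**Lemma 3.4** Given $N\ge7$ and $m$, there are $C$ and $m'$, independent of $T\ge3$, such that the following form is dominated:

$$\sum_{p=T}^{T+m}[1]_p^2-C\sum_{k=T}^{T+m'}\mathbf e_k^2.$$

**Proof:** For each $p=T+2,\dots,T+N+1$, take a track that repeats one spike at $p,p+N,p+2N,\dots$. Use $g=0.7$, $\alpha'=\alpha$ and a common height $w$. Then (12) holds with $[1]_k$ in place of $\mathbf e_k$.

Reduce each index modulo $N$ into $T,\dots,T+N-1$. This changes $[1]_k$ by a sum of finitely many $\mathbf e_i$ with $i\ge T$. After the reduction, the main terms sum to the cyclic form

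$$w\sum_p\big(0.7[1]_p^2-0.3[1]_p[1]_{p+1}\big)\succeq0.4w\sum_{p=T}^{T+N-1}[1]_p^2.$$

For large $w$, half of this absorbs the forms $\Psi$. Young's inequality handles all terms involving $\mathbf 1$ or the $\mathbf e_i$. Every $[1]_p$ in the statement, as well as $\Sigma_x$ and $\Sigma_s$, is a combination of the reduced sequences, $\mathbf 1$ and finitely many such $\mathbf e_i$. Take enough copies and add resting tracks. □

The remaining cost, at times $0,\dots,4$, will be paid by the centered diagonal track

$$t_0=\sqrt{\beta\gamma},\qquad t_{k+1}=H(t_k).$$

On $[t_0,1]$ the function $H$ is increasing, $H(t)\ge t$ and $H(1)=1$. Hence $t_0\le t_k\le1$. The numbers

$$r_k=\frac{\beta t_k-t_{k+1}}{\beta-1}=\frac{\beta t_k^2-\gamma}{2t_k(\beta-1)}$$

therefore lie between $\gamma(\beta+1)/(2t_0)$ and $1$. In particular, they tend to $1$ uniformly as $\beta\to1$. Define $\ell_0=0$ and $\ell_{k+1}=\beta\ell_k+r_k$. Then $t_k=t_0\beta^k-(\beta-1)\ell_k$, so on $\mathcal H$ we have

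$$\mathbf t^2=(\beta-1)^2\boldsymbol\ell^2. \tag{13}$$

Let $\mathbf h_j$ be the indicator of the times $k\ge j$.

**Lemma 3.5** There is an absolute constant $C_2$ with the following property. For every $T\ge12$ and $\beta$ close enough to $1$, there are six positive centered tracks with

$$K\succeq C_1\sum_{k=0}^4\mathbf e_k^2-\frac14\sum_{k=0}^{T+1}\lambda^k\mathbf e_k^2-C_2\big(\boldsymbol\ell^2+\mathbf 1^2+\mathbf h_{T+1}^2+\mathbf h_{T+2}^2\big).$$

Their products $x_ks_k$ lie between positive constants independent of $k$ and $\beta$.

**Proof:** Let $D$ be large. All constants implicit in $O(\cdot)$ below are absolute. Consider tracks driven by

$$x_{k+1}-s_{k+1}=\beta(x_k-s_k)+Dr_k. \tag{14}$$

Together with (5), this gives

$$x_{k+1}=\frac{\beta x_k^2+Dr_kx_k+\gamma}{x_k+s_k},\qquad s_{k+1}=\frac{\beta s_k^2-Dr_ks_k+\gamma}{x_k+s_k}. \tag{15}$$

The region $\mathcal R=\{0<s<\gamma/D,\ x-s>D\}$ is invariant, because there the second numerator lies in $(0,\gamma)$.

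*Step 1: six driven tracks.* We find centered positive tracks, indexed by $m=0,\dots,5$, that lie in $\mathcal R$ from time $m+1$ on and satisfy

$$s^{(m)}_k=D(m-k)_++O(1/D)\qquad\text{for all }k. \tag{16}$$

First let $\beta=r_k=1$. For $m=0$, start at $(2D,1/(2D))$. For $m\ge1$, start at the positive state with $x_0s_0=1$ and $s_0-x_0=mD+v/D$. Then
$$s_k=x_k+(m-k)D+v/D.$$
As $D\to\infty$, (15) gives $Dx_k\to\xi_k$ for $k\le m$, uniformly for bounded $v$, where

$$\xi_0=\frac1m,\qquad\xi_{k+1}=\frac{1+\xi_k}{m-k}.$$

In particular, $\xi_m>1$ and $Ds_m\to\xi_m+v$.

As $v$ runs through $[\frac12-\xi_m,\,2-\xi_m]$, the states up to time $m$ stay positive, and $s_m^2-Ds_m+1$ changes from positive to negative. Choose $v$ just before its first zero, so that $0<s_{m+1}<1/D$. Then $Ds_m=1+O(D^{-2})$. Hence $x_m>s_m$, and $z_{m+1}\in\mathcal R$.

For $\beta$ near $1$, multiply the initial state by $t_0$. Continuity up to time $m+1$ and invariance of $\mathcal R$ give (16).

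*Step 2: exact merging.* At time $T$ the six values $x_T$ exceed $4D$ and differ by $O(D)$, by (14). Let $X$ be the smallest. Suspend (14) for two steps, and continue each track with

$$z_{T+1}=\Big(X,\ \frac{\gamma+(\beta x_T-X)s_T}{x_T}\Big),\qquad z_{T+2}=\Big(\beta X,\ \frac\gamma X\Big).$$

These states are positive and satisfy (5). Then resume (14).

The six tracks now coincide from time $T+2$ on, and (16) still holds. On the common tail $x-s>3D$ and $s<\gamma/(3D)$, so (15) bounds the products above and below. At the finitely many earlier times, the product bounds follow by continuity.

*Step 3: the inequality.* Each of the two modified steps violates (14) by $O(D)$. Therefore, on $\mathcal H$,

$$\mathbf x^{(m)}-\mathbf s^{(m)}=D\boldsymbol\ell+O(D)\,\mathbf g_{T+1}+O(D)\,\mathbf g_{T+2},$$

where $\mathbf g_j$ has entries $\beta^{k-j}$ for $k\ge j$ and zero before. Also on $\mathcal H$,

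$$\mathbf g_j=\mathbf h_j-\mathbf 1+\sum_{k<j}(1-\beta^{k-j})\mathbf e_k,$$

and the coefficients in the last sum tend to zero as $\beta\to1$.

The sequences $(m-k)_+$, $m=1,\dots,5$, span the same space as $\mathbf e_0,\dots,\mathbf e_4$. By (16) and Step 2, each $D\mathbf e_i$ with $i\le4$ is thus a fixed combination of the $\mathbf s^{(m)}-\mathbf s^{(0)}$ plus a remainder. The remainder has entries $O(1/D)$ and vanishes after time $T+1$. Since $\sum\lambda^{-k}<\infty$, the Cauchy–Schwarz inequality bounds its square by $CD^{-2}\sum_{k\le T+1}\lambda^k\mathbf e_k^2$.

Now sum $\mathbf x\mathbf s\succeq\frac12\mathbf s^2-\frac12(\mathbf x-\mathbf s)^2$ over the six tracks. With an absolute $C$, we get

$$K\succeq\frac{D^2}C\sum_{k=0}^4\mathbf e_k^2-\Big(\frac C{D^2}+o(1)\Big)\sum_{k=0}^{T+1}\lambda^k\mathbf e_k^2-CD^2\big(\boldsymbol\ell^2+\mathbf 1^2+\mathbf h_{T+1}^2+\mathbf h_{T+2}^2\big),$$

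where $o(1)$ refers to $\beta\to1$ with $D$ and $T$ fixed. Choose $D$ to be a large absolute constant. □

### 4. Simulation and Undecidability

We now combine the two constructions.

**Theorem 4.1** There is an absolute constant $c_0$ with the following property. For every polynomial map $F:\mathbb R^d\to\mathbb R^d$ and every $B>0$ there are integers $n_0,T,N$ and numbers $\theta_0\in(0,1)$, $\Gamma\ge1$ such that the following holds.

Let $\kappa\ge0$ and $n\ge n_0$, let $\theta$ satisfy (3), and let $\omega$ be an orbit of $F$ in $[-B,B]^d$. Let $j^*\le\infty$ be the first index with $|\omega_1(j^*)|\ge1$. Then there is a $P_*(\kappa)$-HLCP of size $n$ whose iterates from the $\mu^0$-center satisfy:

(i) They are strictly feasible for $k<T+j^*N$. If $j^*$ is finite, the iterate with $k=T+j^*N$ is not.

(ii) For every finite $j\le j^*$ and $k=T+jN$,
$$(x_1^k,s_1^k)=(1-\theta)^{k/2}\big(1+\omega_1(j),\ 1-\omega_1(j)\big).$$

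(iii) If $|\omega_1(j)|\le\frac12$ for all $j$, then $\Gamma^{-1}\mu^ke\le x^ks^k\le\Gamma\mu^ke$ for all $k$.

**Proof:** Take $N$ and the system from Lemma 2.3. Add two *output tracks*, obtained by running excursion A on $\omega_1$ and on $-\omega_1$ at phase $T$. They contribute $-2E_T(\omega_1)$ plus a neutral form, whether or not they are positive. For the enlarged list, $K$, $\Sigma_x$ and $\Sigma_s$ are all neutral. So it dominates

$$-C\Big(\mathbf 1^2+\sum_{p=T}^{T+m}[1]_p^2\Big),$$

with $C$ and $m$ independent of $T$.

Note that $\mathbf h_j=\sum_{p=j}^{j+N-1}[1]_p$. After adding resting tracks and copies of a system from Lemma 3.4, the list therefore dominates

$$C_2\big(\mathbf 1^2+\mathbf h_{T+1}^2+\mathbf h_{T+2}^2\big)-C_3\sum_{k=T}^{T+m'}\mathbf e_k^2,$$

where $C_3$ and $m'\ge1$ are independent of $T$.

Now choose $T\ge12$ with $\lambda^T\ge4C_3$, and add the system of Lemma 3.3 with upper index $T+m'$. Call the resulting list $\mathcal S$, and let $\Sigma_x,\Sigma_s$ be its sums. Together with the six tracks of Lemma 3.5, it has total form

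$$K\succeq\frac12\sum_{k=0}^{T+m'}\lambda^k\mathbf e_k^2+\eta(\Sigma_x^2+\Sigma_s^2)-C_2\boldsymbol\ell^2. \tag{17}$$

Next we center the tracks of $\mathcal S$. Replace their first two states by

$$z_0=t_0(\rho,\rho^{-1}),\qquad z_1=\frac\gamma\beta(1,1),\qquad\text{where }\ \rho+\rho^{-1}=\frac{\beta(\beta^2+1)}{t_0}.$$

Since $z_2=(1,1)$, equation (5) still holds. The change adds the same pair $(\mathbf a,\mathbf a')$ to every track of $\mathcal S$. This pair is supported at times $0,1$ and tends to zero as $\beta\to1$. The total form changes by
$$\mathbf a\Sigma_s+\mathbf a'\Sigma_x+|\mathcal S|\,\mathbf a\mathbf a'.$$
For $\beta$ near $1$, the positive terms of (17) absorb this change, so $K\succeq-C_2\boldsymbol\ell^2$. This is the last restriction on $\beta$, and it fixes $\theta_0$.

Let $n_0$ be twice the number of tracks used so far, and give those tracks weight $1$. Fill the remaining coordinates with copies of $(\mathbf t,\mathbf t)$ of weight $1+4\kappa$. There are at least $n/2$ of them, and $\beta-1\ge\theta/2$. By (13) they contribute at least

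$$\tfrac18(1+4\kappa)\,n\,\theta^2\,\boldsymbol\ell^2.$$

With $c_0=\sqrt{8C_2}$, the weighted total is nonnegative, and Lemma 1.1 applies.

Make the output track for $\omega_1$ the first coordinate. All tracks except the two output tracks are positive, with products bounded above and below. Statements (i)–(iii) now follow from the form of excursion A. □

To apply the theorem we need a polynomial map with bounded orbits and a gap in its output.

**Lemma 4.2** There are a polynomial map $F$ with rational coefficients, a bound $B$, and a computable sequence of rational starting points indexed by $\nu\in\mathbb N$, with the following properties. Each orbit stays in $[-B,B]^d$. Either $|\omega_1(j)|\le\frac12$ for all $j$, or $\omega_1(j)\ge\frac32$ for some $j$. It is undecidable from $\nu$ which case holds.

**Proof:** By Minsky [20], there is a counter machine for which halting is undecidable when the first counter starts at $\nu$ and the others at zero. Encode its control state by bits, the first of which signals halting, and let the machine idle after it halts. The next control state and the counter increments, which lie in $\{-1,0,1\}$, are functions of these bits and of the indicators of empty counters. Write them as rational polynomials $S$ and $J$.

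Let $\sigma(u)=\frac12(1+|3u-1|-|3u-2|)$, applied componentwise. It equals $0$ for $u\le\frac13$ and $1$ for $u\ge\frac23$. For $v=(\xi,\zeta,l,q,c)$, consider

$$\dot\xi=-\zeta,\qquad\dot\zeta=\xi,\qquad\dot l=2\zeta_+\big(\sigma(q,c)-l\big),$$
$$\dot q=2\zeta_-\big(S(\sigma(l))-q\big),\qquad\dot c=-\zeta_-J(\sigma(l))\,c.$$

Start with $(\xi,\zeta)=(1,0)$, $l=0$ and $q$ equal to the initial control state. Take $c_1$ rational with $|\log c_1+2\nu|\le0.01$, and $c_i=1$ for $i>1$.

*Step 1: the flow tolerates decaying errors.* Suppose that a Lipschitz curve from this point satisfies the equations up to an error $\epsilon e^{-2t}$ for as long as $\|v\|_\infty\le3$. Here $\epsilon\le\epsilon_0e^{-3\nu}$, and $\epsilon_0$ is a small constant.

On this time interval, $e^{-it}(\xi+i\zeta)$ has derivative $O(\epsilon e^{-2t})$. So it is within $O(\epsilon e^{-2t})$ of its final or limiting value $\varrho e^{i\varphi}$, where $\varrho-1$ and $\varphi$ are $O(\epsilon)$. We may therefore replace $\zeta$ by $\varrho\sin(t+\varphi)$ in the other equations, which increases the error by a constant factor.

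We claim that after $j$ periods of this sine, $q$ is within $0.1$ of the control state after $j$ steps, and $\log c$ is within $0.05$ of $-2\varrho$ times the counter vector. Assume this at the start of a period.

During the first half-period, $q$ and $c$ move by $O(\epsilon)$. So $\sigma(q,c)$ consists exactly of the control bits and the indicators of empty counters. The vector $l$ ends within $2e^{-4\varrho}+O(\epsilon)<0.1$ of it.

During the second half-period, $l$ moves by $O(\epsilon)$. So $S(\sigma(l))$ and $J(\sigma(l))$ are exactly the next control state and the increments. Then $q$ ends within $0.1$ of the former, and $\log c$ changes by $-2\varrho$ times the latter, apart from the error term.

The counters never exceed $\nu+1+t/6$, so $c_i\ge e^{-3\nu-4-t}$ throughout the induction. The error accumulated in $\log c$ over all periods is thus $O(\epsilon e^{3\nu})=O(\epsilon_0)$. This proves the claim.

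It follows that the curve stays in $\|v\|_\infty\le2$ forever. If the machine never halts, then $|q_1|\le\frac14$ throughout. Otherwise $q_1\ge\frac34$ during a whole half-period.

*Step 2: a polynomial discretization.* The vector field has the form $G(v,|A(v)|)$, with $G$ polynomial and $A$ affine, both rational. Let the integer $M$ bound $|A(v)|$ on $\|v\|_\infty\le3$. With componentwise squares, iterate

$$h^+=h-4h^2,\qquad v^+=v+hG(v,r),\qquad r^+=r+\frac{A(v)^2-r^2}{2M},$$

starting from $r=|A(v)|$ and a small $h_0>0$. The times $\tau_j=\sum_{i<j}h_i$ tend to infinity, since $1/h_{j+1}\le1/h_j+8$. Also $h_j\le h_0e^{-4\tau_j}$.

While $\|v\|_\infty\le3$, each component of $r$ stays in $[0,M]$. Its distance $\delta_j$ from the corresponding component of $|A(v)|$ satisfies

$$\delta_{j+1}\le\delta_j-\frac{\delta_j^2}{2M}+Ch_j.$$

The right side is increasing in $\delta_j\in[0,M]$. Take $C'$ with $C'^2\ge2M(C+1)$. If $h_0$ is small and $\delta_j\le C'\sqrt{h_j}$, then
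$$\delta_{j+1}\le C'\sqrt{h_j}-h_j\le C'\sqrt{h_{j+1}}.$$

Hence the polygon through the points $(\tau_j,v_j)$ satisfies the differential equations with error $O(\sqrt{h_0}\,e^{-2t})$. Step 1 applies if $h_0=h_*1000^{-\nu}$ for a small rational constant $h_*$. Take $\omega=(v,r,h)$, reordered and rescaled so that $\omega_1=2q_1$. □

**Theorem 4.3** There are absolute positive constants $c_0,\theta_0,n_0,\Gamma$ with the following property. Fix $n\ge n_0$ and algebraic numbers $\kappa\ge0$ and $\theta$ satisfying (3). No algorithm decides, given a $P_*(\kappa)$-HLCP of size $n$ with real algebraic data and its $\mu^0$-center, whether all iterates (4) from that center are strictly feasible.

This remains true under the promise that either all iterates are positive and satisfy $\Gamma^{-1}\mu^ke\le x^ks^k\le\Gamma\mu^ke$, or some iterate is not positive.

**Proof:** Apply Theorem 4.1 to the map and the orbits of Lemma 4.2. The two cases of the lemma give the two cases of the promise. It remains to compute the problem from $\nu$.

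The construction uses finitely many numerical parameters that do not depend on the orbit. Each is chosen from a nonempty semialgebraic set defined in terms of $\beta$ and the earlier choices. They can therefore be taken algebraic and fixed once and for all. In particular, the starting point is fixed.

Every $\mathbf x_i$ and $\mathbf s_i$ is then a fixed linear combination of the finitely many sequences that occur in the proof. The derivation of $\sum_iw_i\mathbf x_i\mathbf s_i\succeq0$ uses only inequalities valid for all real numbers and finitely many linear identities between these sequences on $\mathcal H$. The only identities whose coefficients depend on the orbit are
$$[\omega_i']_p=\omega_i(0)\,\mathbf e_p,$$
used in Lemma 2.3.

Treat the sequences as real unknowns subject to these identities. The resulting vectors $(u,v)$ form a subspace that contains $\mathcal L$ and on which $u^TWv\ge0$. A basis of it is computable from $\omega(0)$ by linear algebra over the real algebraic numbers. Using this subspace in the proof of Lemma 1.1 computes $Q$, $R$ and $b$. □

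**Corollary 4.4** In the setting of Theorem 4.3, no computable function of the data bounds the index of the first non-positive iterate on all problems that have one. Moreover, the problems on which all iterates are strictly feasible cannot be enumerated by an algorithm.

**Proof:** The iterates can be computed exactly, so a failure is always detected in finite time. Either a computable bound or such an enumeration would then contradict Theorem 4.3. □

### 5. Concluding Remarks and Further Research

For monotone problems and large $n$, the algorithm of [4] keeps all iterates strictly feasible when $\theta=1/\sqrt{8n}$. When $\theta=c/\sqrt n$ for a fixed algebraic $c\ge c_0$, it is undecidable whether it does so, even from an exact center. By Corollary 4.4, every mechanically checkable sufficient condition for feasibility of all iterates must then miss some problems on which they are feasible.

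The constant $c_0$ given by our proof is large, and we have not determined the best one. We also do not show that the dependence on $\kappa$ in (3) is optimal. The result concerns exact arithmetic, and it does not make the constructed problems hard to solve by other means. In these problems most coordinates of both $x$ and $s$ decay like $\sqrt\mu$. It would be of interest to know whether the same threshold holds under strict complementarity, and whether there is a range of $\theta\sqrt n$ in which failure is possible but decidable.
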